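# From Accuracy to Robustness: A Sharp Moment Threshold for Black-Box Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier with very small test error can still be wrong within a few coordinates of almost every input. We ask when such a classifier can be repaired, using only queries to it, so that it returns the true label on every perturbation of a typical input. We answer this in terms of the sensitivity of the ground truth, which is the number of single coordinates that can change the label of a point. Suppose the sensitivity has $L_k$ norm at most $\Lambda$, the model has error $\eta$, and the adversary changes $\rho$ coordinates. If $k>\rho$, a recursive vote with $3^\rho$ queries has adversarial risk $O_{k,\rho}(\Lambda^\rho\eta^{1-\rho/k})$ in every dimension, and this rate is optimal. If $k\le\rho$, no level of accuracy suffices uniformly in the dimension. The upper bound holds for product distributions of bounded bias and for Markov random fields with bounded interactions. We also prove that exponentially many queries in $\rho$ are needed for the optimal guarantee. As a consequence, we obtain an efficient reduction from robust learning to standard learning that accepts any learner, proper or improper.

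## 1 Introduction

Accurate models are often wrong on inputs that lie very close to natural ones (Szegedy et al., 2013). Such errors can arise by accident during training, or they can be planted as backdoors. In both cases one would like to repair the model at prediction time, without retraining or inspecting it.

We first review the work closest to ours. A small perturbation can change the true label, so several authors measure robustness against a ground truth, or *base classifier*, $g$. Suggala et al. (2019) count only the perturbations that preserve $g$. Diochnos et al. (2018) and Gourdeau et al. (2021) make the stronger demand that a classifier $f$ agree with $g$ on the whole ball $B_\rho(x)$, and study
$$
\Pr_{x\sim D}\big[\exists z\in B_\rho(x):\ f(z)\ne g(z)\big]. \tag{1}
$$
Gourdeau et al. (2021, 2022) ask whether a PAC learner can be used as a learner for (1) on the uniform hypercube, against $\log n$ bit flips. They give positive answers for conjunctions, decision trees and decision lists. Each proof bounds the neighborhood of the set on which two members of the class disagree. These arguments are specific to the class, and they say nothing about an arbitrary accurate model.

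A second line of work treats the model as a black box. Randomized smoothing certifies that a prediction is constant on a ball (Cohen et al., 2019; Lee et al., 2019), and Głuch and Urbanke (2019) build on it to obtain robust classifiers from accurate ones. A constant prediction cannot control (1) on balls where the true label varies. Goldwasser et al. (2024) ask whether backdoors can be removed by self-correction. They give local procedures when the ground truth is close to a real linear function or polynomial, and a global procedure for Fourier-heavy Boolean functions.

The closest result to ours is that of Gopalan et al. (2016). Using recursive majority votes over noisy copies of the input, they correct any function whose sensitivity is at most $s$ at *every* point. Their procedure works at all inputs, but it needs error exponentially small in $s$ and makes $n^{O(s)}$ queries. Even a conjunction can have $s=n$.

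This leaves open the black-box form of the question of Gourdeau et al.:

> *How regular must the ground truth be, and how accurate must an arbitrary model be, for the true label to be recoverable on the entire ball around a typical input?*

Some regularity is needed. Consider two ground truths that differ exactly on a covering code of radius $\rho$. For fixed $\rho$, the code can have density $O(n^{-\rho})$, so a single model is extremely accurate for both. Yet every ball contains a point at which they disagree. Their difference has sensitivity of order $n$ on a set of measure about $n^{-\rho}$, so its sensitivity has bounded moments up to order $\rho$ and no further. We show that any higher moment is enough for correction.

**Contributions.** We determine the optimal adversarial risk obtainable from an accurate model under a moment bound on the sensitivity of the ground truth. In Section 4 we give a corrector whose guarantee and number of queries are independent of the dimension. It needs only a moment of order greater than $\rho$, and it allows dependent coordinates. In Section 5 we show that the moment condition, the rate, and the exponential number of queries are all necessary. In Section 6 we derive a single reduction from robust learning to standard learning that covers decision trees, decision lists and constant-depth circuits. All proofs are in the appendix.

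## 2 Preliminaries

Inputs lie in $\mathcal A^n$ for a finite alphabet $\mathcal A$, and labels lie in any finite set. For an integer $\rho\ge1$, let $B_\rho(x)$ be the Hamming ball of radius $\rho$ around $x$.

Let $D$ be a distribution with full support. Write $D_i(c\mid x)$ for the probability that coordinate $i$ equals $c$, given that the other coordinates agree with $x$. Define
$$
\beta=\min_{i,c,x}D_i(c\mid x),\qquad
W_{ij}=\max_{c,\,x,\,x'}\ \ln\frac{D_j(c\mid x)}{D_j(c\mid x')},
$$
where the maximum is over pairs $x,x'$ that agree outside coordinate $i$. Our bounds depend on $D$ through
$$
\kappa=\frac{e^{W}}{\beta},\qquad W=\max_i\sum_{j\ne i}W_{ij}.
$$
A product distribution has $\kappa=1/\beta$, so the uniform distribution on $\{0,1\}^n$ has $\kappa=2$. An Ising model $D(x)\propto\exp(\sum_{i<j}\theta_{ij}x_ix_j+\sum_i\theta_ix_i)$ with $|\theta_i|+\sum_j|\theta_{ij}|\le b$ for all $i$ has $\kappa\le 2e^{6b}$. We make no mixing or high-temperature assumption.

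The *sensitivity* $s_g(x)$ is the number of coordinates $i$ such that changing coordinate $i$ alone can change $g(x)$. For real $k\ge1$, let $\|s_g\|_k=(\mathbb E_D[s_g^k])^{1/k}$. The standard error of a model $h$ is $\mathrm{err}(h)=\Pr_D[h(x)\ne g(x)]$.

## 3 Adversarial Risk and Correctors

Our predictors are randomized. We say that a predictor $f$ *fails* at $z$ if $\Pr[f(z)\ne g(z)]>1/3$, where the probability is over its own coins.

**Definition 1 (Adversarial risk).** The adversarial risk and the label-preserving risk of $f$ are
$$
R_\rho(f)=\Pr_{x\sim D}\big[f\text{ fails at some }z\in B_\rho(x)\big],
$$
$$
R^{=}_\rho(f)=\Pr_{x\sim D}\big[f\text{ fails at some }z\in B_\rho(x)\text{ with }g(z)=g(x)\big].
$$

For deterministic $f$, the first quantity is (1). The second is the sum of the standard and adversarial risks of Suggala et al. (2019), when the labels are given by $g$. Clearly $R^=_\rho\le R_\rho$.

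**Definition 2 (Corrector).** A corrector is a randomized algorithm that receives a point $z$, queries a model $h$, and outputs a label. It knows $D$ and the numerical parameters of the problem. It does not know $g$ or the unperturbed point $x$.

The model may be chosen maliciously, with knowledge of $g$ and of the corrector, but it is fixed before $x$ is drawn. The setting therefore includes backdoors whose triggers overwrite at most $\rho$ coordinates of a natural input.

Our corrector uses the following *resampling process*. Its state is a pair $\omega=(y,U)$, where $y\in\mathcal A^n$ and $U\subseteq[n]$. Each coordinate $i\notin U$ has an independent exponential clock of rate one. When the clock rings, $y_i$ is redrawn from $D_i(\cdot\mid y)$ and $i$ is added to $U$. Thus each coordinate is redrawn at most once.

**Definition 3 (Recursive vote).** Fix times $0=\tau_0<\dots<\tau_J$. The procedure $\mathrm{Vote}_j(\omega)$, for $\omega=(y,U)$, is as follows.

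1. If $j=J$, return $h(y)$.
2. Otherwise, run three independent copies of the resampling process from $\omega$ for time $\tau_{j+1}-\tau_j$, and call $\mathrm{Vote}_{j+1}$ on each final state.
3. Return a label that occurs at least twice among the three answers. If there is none, return the first answer.

The prediction at $z$ is $\mathrm{Vote}_0(z,\emptyset)$. It uses $3^J$ nonadaptive queries.

## 4 Base Classifiers with Bounded Moments

The following theorem is our main result.

**Theorem 1.** *Let $k>\rho$, $\Lambda>0$ and $\eta\in(0,1]$. Suppose that $\|s_g\|_k\le\Lambda$ and $\mathrm{err}(h)\le\eta$. For an integer $J\ge1$, set*
$$
a=\frac{k}{k-\rho},\qquad M=\Lambda\eta^{-1/k},\qquad
\tau=\min\Big\{1,\frac{J}{12aM}\Big\},\qquad \tau_j=\tau\Big(\frac jJ\Big)^{a}.
$$
*Then the recursive vote $f$ satisfies*
$$
R_\rho(f)\le 5\Big(\frac32\Big)^{J}\eta\,\Big(2\kappa\max\Big\{1,\frac{12aM}{J}\Big\}\Big)^{\rho}. \tag{2}
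$$
*In particular, for $J=\rho$,*
$$
R_\rho(f)\le 5\eta\,\Big(3\kappa\max\Big\{1,\frac{12aM}{\rho}\Big\}\Big)^{\rho}. \tag{3}
$$

For fixed $k,\rho,\kappa$ and for $\Lambda\ge1$, the bound is $O(\Lambda^\rho\eta^{1-\rho/k})$. It does not involve $n$ or the number of labels, and it assumes nothing about $h$ beyond accuracy. There is also no margin assumption. The true label may change inside every ball, and the corrected model changes with it.

The condition $k>\rho$ arises as follows. After time $u$, the law of the process started at a perturbed point $z$ is at most $(2\kappa/u)^\rho$ times its law started at $x$. For typical $x$, the expected sensitivity along the path from $z$ is therefore at most of order $\Lambda u^{-\rho/k}$. This bounds the rate at which the true label changes, and it is integrable at zero exactly when $k>\rho$. A short run then preserves the label of $z$ while moving away from the errors of $h$.

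The case $J=1$ is a form of randomized smoothing. Further levels allow a longer total run, because each level only has to preserve the label for one step. The steps are shortest near time zero, where the adversary has the most influence. Together these choices gain a factor of $\rho^\rho$, up to $2^{O(\rho)}$. At $\rho=\log n$, this is the difference between inverse-polynomial and inverse-superpolynomial accuracy.

### 4.1 Models That Need No Correction

If the model also has bounded sensitivity moments, then it is already robust.

**Corollary 1.** *Let $k>\rho$. If $\|s_g\|_k+\|s_h\|_k\le\Lambda$ and $\mathrm{err}(h)\le\eta$, then $R_\rho(h)$ is at most the right side of (3).*

So any proper learner for a class with bounded sensitivity moments is a robust learner, once it is run to sufficient accuracy.

## 5 Limits of Correction

In this section $D$ is uniform on $\{0,1\}^n$ and the labels are binary.

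### 5.1 Importance of the Moment Condition

Our first lower bound holds even for correctors that read the entire model.

**Theorem 2.** *Let $k\ge1$, $\Lambda\ge8\max\{k,\rho\}$, $\eta\in(0,1]$ and $n\ge M=\Lambda\eta^{-1/k}$. For every corrector there are $g$ and $h$, with $\|s_g\|_k\le\Lambda$ and $\mathrm{err}(h)\le\eta$, for which the resulting predictor satisfies*
$$
R_\rho(f)\ge\frac14\min\Big\{1,\ \eta^{1-\rho/k}\Big(\frac{\Lambda}{8\rho}\Big)^\rho\Big\}.
$$
*The same statement holds for $R^=_{\rho+1}(f)$, with $1/8$ in place of $1/4$.*

Let $R^*$ denote the smallest value of $R_\rho$ that a corrector can guarantee over all $g,h$ with $\|s_g\|_k\le\Lambda$ and $\mathrm{err}(h)\le\eta$. Theorems 1 and 2 give the following description of $R^*$.

**Corollary 2 (Sharp threshold).** *Under the assumptions of Theorem 2:*

1. *If $k\le\rho$, then $R^*\ge1/4$, however small $\eta$ is.*
2. *If $k>\rho$, then*
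$$
\frac14\min\Big\{1,\ \eta^{1-\rho/k}\Big(\frac{\Lambda}{8\rho}\Big)^\rho\Big\}\ \le\ R^*\ \le\ 5\,\eta^{1-\rho/k}\Big(\frac{72\,a\Lambda}{\rho}\Big)^\rho .
$$

*Moreover, let $\rho=\lceil\log_2n\rceil$ and $k=2\rho$, and let $\Lambda=\Lambda(n)$ be arbitrary. Then some accuracy $\eta=n^{-O(1)}$ gives $R^*<1/4$ for all large $n$ if and only if $\Lambda=O(\log n)$.*

For fixed $k$ and $\rho$, this determines $R^*$ up to a constant. For $k\ge2\rho$ we have $a\le2$, so it determines $R^*$ up to a factor $C^\rho$ with $C$ universal.

The last sentence of Theorem 2 shows that the obstruction does not come from perturbations that change the label. An adversary who must preserve the label obtains it with one more bit.

### 5.2 Importance of Recursion

One may ask whether a few queries could achieve (3). They cannot, even for conjunctions.

**Theorem 3.** *Let $\rho$ be a multiple of $4$, let $\ell\ge2$ be a power of two, and let $n\ge\rho\ell$. Consider a possibly adaptive corrector that makes at most $q$ queries. Suppose it achieves $R_\rho\le1/10$ whenever $\mathrm{err}(h)\le\ell^{-\rho/4}$ and $g$ is either identically zero or a conjunction of $\rho/2$ literals. Then*
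$$
q\ge\tfrac15\,e^{\rho/(16\ell)}.
$$

These base classifiers have sensitivity at most $\rho/2$ everywhere. Taking $k$ large in Theorem 1 gives risk at most $5\eta(72\rho/J)^\rho$ with $3^J$ queries, for every $J\le\rho$. Hence, for $3\le q\le2^{c\rho}$ with $c$ a small constant, the largest error that $q$ queries can tolerate is
$$
\Big(\frac{\log q}{\rho}\Big)^{\Theta(\rho)}.
$$
In particular, tolerating error $2^{-O(\rho)}$, as (3) does, requires $2^{\Omega(\rho)}$ queries.

## 6 Robust Learning from Standard Learning

We now apply the corrector to the output of a learning algorithm. Say that $g$ has a *$(B,\lambda)$ tail*, where $B,\lambda\ge1$, if
$$
\Pr_D[s_g\ge t]\le Be^{-t/\lambda}\qquad\text{for all }t\ge0.
$$

**Theorem 4.** *Suppose $g$ has a $(B,\lambda)$ tail, and let $\varepsilon,\delta\in(0,1)$. Given any model $h$ with*
$$
\mathrm{err}(h)\le\frac{\varepsilon^2}{100\,B\,(144\kappa\lambda)^{2\rho}},
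$$
*one can construct a deterministic classifier $\bar f$ such that $R_\rho(\bar f)\le\varepsilon$ with probability at least $1-\delta$ over the construction. No further labels are used. Each evaluation of $\bar f$ makes*
$$
O\Big(3^\rho\Big(\rho\log(n|\mathcal A|)+\log\frac1{\varepsilon\delta}\Big)\Big)
$$
*queries to $h$, with at most $n$ single-coordinate resamplings per query.*

Thus, whenever $B(\kappa\lambda)^\rho$ is polynomial and the conditionals $D_i$ can be sampled efficiently, robust learning reduces in polynomial time to standard learning. The standard learner may be improper and may use any kind of query. The next proposition lists some classes to which this applies.

**Proposition 1.** *Let $\mathcal A=\{0,1\}$.*

1. *A decision tree with $S$ leaves has an $(S,1/\beta)$ tail.*
2. *A decision list with $S$ rules of width at most $w$ has an $(eS,w/\beta)$ tail.*
3. *Under the uniform distribution, an AND/OR/NOT circuit of unbounded fan-in, size $S$ and depth $d$ has a $(2e,\,O(\log S)^{d-1})$ tail.*

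Combining these bounds with known standard learners gives the following robust learners for (1). In each row, the target has polynomial size and $\varepsilon=1/\mathrm{poly}(n)$.

| Class | Distribution | Standard learner | Radius | Time |
|---|---|---|---|---|
| Decision trees | uniform | Kushilevitz and Mansour (1993), membership queries | $O(\log n)$ | polynomial |
| DNF formulas | uniform | Jackson (1997), membership queries | $O(\log n/\log\log n)$ | polynomial |
| Constant-depth circuits | uniform | Linial et al. (1993), random examples | $\mathrm{polylog}\,n$ | quasi-polynomial |
| Width-$w$ decision lists | $\kappa=O(1)$ | Rivest (1987), random examples | $O(\log n)$ | $n^{O(w)}$ |

The first three learners are improper. Arguments that compare two members of the target class do not apply to their output.

## 7 Summary and Future Work

We showed that a bounded $k$-th moment of sensitivity permits dimension-free correction of $\rho$ adversarial changes exactly when $k>\rho$. We found the optimal rate, attained it with $3^\rho$ queries, and proved that exponential dependence on $\rho$ is unavoidable.

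Our optimality statements concern the class of all ground truths with a given moment bound. Particular classes, such as parities, can be correctable for algebraic reasons despite high sensitivity. Three questions remain. For the label-preserving risk, our upper and lower bounds differ by one unit of radius. We do not know whether the factor $a^\rho$ is needed as $k$ approaches $\rho$. Finally, bounded $\kappa$ is a stronger assumption than the log-Lipschitz condition of Gourdeau et al. (2022), and our corrector needs the conditionals of $D$. It would be useful to relax both requirements.

## A Proof of Theorem 1

### A.1 Intermediate Results

The resampling process is a continuous-time Markov chain on a finite state space. Write $\omega_u=(Z_u,U_u)$ for its state at time $u$, and $\mathbb E_z$ for expectation when it starts at $(z,\emptyset)$. For a function $\varphi$ on $\mathcal A^n$, let $K_u\varphi(z)=\mathbb E_z[\varphi(Z_u)]$. Set
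$$
H(u)=(2\kappa/u)^\rho .
$$

**Lemma 1.** *For all $u\ge0$ and all $\varphi$, we have $\mathbb E_D[K_u\varphi]=\mathbb E_D[\varphi]$.*

*Proof.* Condition on the ringing times, which are independent of the starting point. Then $Z_u$ is obtained from $Z_0$ by a fixed sequence of single-coordinate resamplings. Each of these preserves $D$. ∎

**Lemma 2.** *If $0<u\le1$, $\varphi\ge0$ and $z\in B_\rho(x)$, then $K_u\varphi(z)\le H(u)K_u\varphi(x)$.*

*Proof.* Suppose first that $x$ and $z$ differ only in coordinate $i$. Fix an endpoint $y$. Given the ringing times $T=(T_1,\dots,T_n)$, the probability of moving from a starting point $v$ to $Z_u=y$ is
$$
p(v,T)=\prod_{j:\,T_j>u}\mathbf 1[y_j=v_j]\ \prod_{j:\,T_j\le u}D_j\big(y_j\mid v^{(j)}\big).
$$
Here $v^{(j)}_l=y_l$ if $T_l<T_j$, and $v^{(j)}_l=v_l$ otherwise. The formula holds because no coordinate is redrawn twice.

Let $T$ and $T'$ agree outside coordinate $i$, and suppose $T_i\le u$. We compare $p(z,T')$ with $p(x,T)$ factor by factor.

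- The indicator factors with $j\ne i$ are identical.
- In each remaining factor with $j\ne i$, the two conditioning points agree outside coordinate $i$. The ratio of the factors is therefore at most $e^{W_{ij}}$.
- The factor for $i$ is at most $1$ in $p(z,T')$ and at least $\beta$ in $p(x,T)$.

Hence $p(z,T')\le\kappa\,p(x,T)$. Multiply by $\mathbf 1[T_i\le u]$, and average over independent $T_i$, $T_i'$ and the common remaining times. This gives
$$
(1-e^{-u})\Pr_z[Z_u=y]\le\kappa\Pr_x[Z_u=y].
$$
Since $1-e^{-u}\ge u/2$, we get $K_u\varphi(z)\le(2\kappa/u)K_u\varphi(x)$. For general $z$, apply this along a path of length at most $\rho$, and use $2\kappa/u\ge1$. ∎

**Lemma 3.** *For $u<v$,*
$$
\Pr\big[g(Z_v)\ne g(Z_u)\mid\omega_u\big]\le\mathbb E\Big[\int_u^v s_g(Z_t)\,dt\ \Big|\ \omega_u\Big].
$$

*Proof.* In state $(y,U)$, only the clocks of the $s_g(y)$ sensitive coordinates can cause a jump that changes $g$. The total rate of such jumps is thus at most $s_g(y)$. Their expected number in $(u,v]$ equals the expected integral of this rate. If $g(Z_v)\neq g(Z_u)$, at least one such jump has occurred. ∎

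### A.2 Main Argument

**Step 1: a recursion for the error.** For a state $\omega=(y,U)$, define
$$
e_j(\omega)=\Pr[\mathrm{Vote}_j(\omega)\ne g(y)],\qquad
\nu_j(\omega)=\Pr\big[g(Z_{\tau_{j+1}})\ne g(y)\mid\omega_{\tau_j}=\omega\big].
$$
Let $\hat e_j=(e_j-\frac1{12})_+$.

The three answers used by $\mathrm{Vote}_j(\omega)$ are independent. Each differs from $g(y)$ with the same probability $p$, and
$$
p\le\nu_j(\omega)+\mathbb E\big[e_{j+1}(\omega_{\tau_{j+1}})\mid\omega_{\tau_j}=\omega\big].
$$
The vote is wrong only if at least two answers are wrong, so $e_j(\omega)\le m(p)$, where $m(p)=3p^2-2p^3$. On $[0,1]$ the function $m$ is increasing and $\frac32$-Lipschitz, and $m(\frac16)\le\frac1{12}$. Therefore
$$
\hat e_j(\omega)\le\tfrac32\big(p-\tfrac16\big)_+
\le\tfrac32\big(\nu_j(\omega)-\tfrac1{12}\big)_++\tfrac32\,\mathbb E\big[\hat e_{j+1}(\omega_{\tau_{j+1}})\mid\omega_{\tau_j}=\omega\big].
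$$
Since $k\ge1$, we have $(\nu-\frac1{12})_+\le12^{k-1}\nu^k$ for all $\nu\ge0$. Also $\hat e_J(\omega)\le\mathbf 1[h(y)\ne g(y)]$. Unrolling the recursion with the Markov property gives
$$
\hat e_0(z,\emptyset)\le12^{k-1}\sum_{j=0}^{J-1}\big(\tfrac32\big)^{j+1}\,\mathbb E_z\big[\nu_j(\omega_{\tau_j})^k\big]
+\big(\tfrac32\big)^JK_\tau\mathbf 1[h\ne g](z). \tag{4}
$$

**Step 2: a bound that is uniform over the ball.** Let $I_j=(\tau_j,\tau_{j+1}]$. We have $1-\rho/k=1/a>0$ and $\tau_j^{1/a}=\tau^{1/a}j/J$. So the integral
$$
Q=\int_{I_j}H(u)^{1/k}\,du=(2\kappa)^{\rho/k}\,a\,\big(\tau_{j+1}^{1/a}-\tau_j^{1/a}\big)=H(\tau)^{1/k}\,\frac{a\tau}{J}
$$
is finite and does not depend on $j$.

Apply Jensen's inequality to the probability measure $H(u)^{1/k}du/Q$ on $I_j$. Along every path,
$$
\Big(\int_{I_j}s_g(Z_u)\,du\Big)^k\le Q^{k-1}\int_{I_j}H(u)^{1/k}\,\frac{s_g(Z_u)^k}{H(u)}\,du .
$$
By Lemma 3 and the conditional Jensen inequality, $\mathbb E_z[\nu_j(\omega_{\tau_j})^k]$ is at most the expectation of the left side. For $z\in B_\rho(x)$, Lemma 2 gives $\mathbb E_z[s_g(Z_u)^k]\le H(u)K_u(s_g^k)(x)$. Hence
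$$
\mathbb E_z\big[\nu_j(\omega_{\tau_j})^k\big]\le Q^{k-1}\int_{I_j}H(u)^{1/k}K_u(s_g^k)(x)\,du=:F_j(x).
$$
Lemma 2 also applies to the last term of (4). We conclude that every $z\in B_\rho(x)$ satisfies $\hat e_0(z,\emptyset)\le\Phi(x)$, where
$$
\Phi(x)=12^{k-1}\sum_{j=0}^{J-1}\big(\tfrac32\big)^{j+1}F_j(x)+\big(\tfrac32\big)^JH(\tau)\,K_\tau\mathbf 1[h\ne g](x).
$$

**Step 3: averaging over $x$.** By Lemma 1,
$$
\mathbb E_D[F_j]\le(Q\Lambda)^k=H(\tau)\Big(\frac{a\tau\Lambda}{J}\Big)^k,\qquad
\mathbb E_D\big[K_\tau\mathbf 1[h\ne g]\big]\le\eta.
$$
The choice of $\tau$ ensures that $(12a\tau\Lambda/J)^k\le(\Lambda/M)^k=\eta$. Using $\sum_{j=1}^J(\frac32)^j\le3(\frac32)^J$, we obtain
$$
\mathbb E_D[\Phi]\le\big(\tfrac32\big)^JH(\tau)\Big(\frac\eta4+\eta\Big).
$$
If $f$ fails at some $z\in B_\rho(x)$, then $\Phi(x)>\frac13-\frac1{12}=\frac14$. Markov's inequality gives
$$
R_\rho(f)\le5\big(\tfrac32\big)^JH(\tau)\,\eta,
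$$
which is (2). Setting $J=\rho$ gives (3). ∎

### A.3 Proof of Corollary 1

Let $g'=\mathbf 1[h\ne g]$. A coordinate that is sensitive for $g'$ is sensitive for $g$ or for $h$, so $\|s_{g'}\|_k\le\Lambda$. Apply Theorem 1 with base classifier $g'$ and the model that is identically zero, whose error is at most $\eta$. The vote always returns zero, so it fails exactly where $h\ne g$. Its adversarial risk is therefore $R_\rho(h)$. ∎

## B Proof of Theorem 2

Both lower bounds use the syndrome map of the Hamming code. Let $\ell$ be a power of two, and index a block of $\ell$ bits by the elements of $\mathbb F_2^{\log_2\ell}$. The syndrome of a block $v$ is $\sum_u v_u\,u$. This map is linear, and it is uniformly distributed when $v$ is. A nonzero syndrome can be made zero by exactly one single-bit flip.

### B.1 Main Argument

**Construction.** Let $\ell$ be the largest power of two that is at most $M/(4\rho)$. Since $M\ge8\rho$, we have $\ell\ge2$ and $\ell\ge M/(8\rho)$. Let $t$ be the least nonnegative integer with $2^{-t}\ell^{-\rho}\le\eta$. Then
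$$
2^{-t}\ge\tfrac12\min\{1,\eta\ell^\rho\},\qquad t\le1+\log_2(1/\eta). \tag{5}
$$
We also have
$$
M\ge8k\,e^{\ln(1/\eta)/k}\ge8+8\ln(1/\eta).
$$
It follows that $1+t\le M/4$, and so $1+t+\rho\ell\le M/2\le n$.

Choose disjoint coordinates for one distinguished bit $x_0$, for $t$ gate bits, and for $\rho$ blocks of length $\ell$. Let $C$ be the set of points whose gate bits all equal one and whose $\rho$ syndromes are all zero. Then $D(C)=2^{-t}\ell^{-\rho}\le\eta$. Define
$$
g_0(x)=x_0,\qquad g_1(x)=x_0\oplus\mathbf 1_C(x),\qquad h=g_0 .
$$
The model $h$ has error at most $\eta$ for both base classifiers.

**Sensitivity.** Clearly $s_{g_0}=1$. On $C$ we have $s_{g_1}\le1+t+\rho\ell\le M/2$.

A point outside $C$ has at most one neighbor in $C$. Indeed, the constraints defining $C$ involve disjoint coordinates, and a violated constraint is repaired by exactly one single-bit flip. So $s_{g_1}\le2$ outside $C$. Therefore
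$$
\|s_{g_1}\|_k\le2+\eta^{1/k}M/2=2+\Lambda/2\le\Lambda .
$$

**Risk.** The corrector sees the same model in both cases, so it produces the same predictor $f$. At each point of $C$ the two base classifiers disagree, and $f$ fails there for at least one of them.

Every $x$ whose gate bits all equal one is within distance $\rho$ of $C$. The two values of $R_\rho(f)$ thus sum to at least $2^{-t}$. By (5), one of them is at least
$$
\frac14\min\{1,\eta\ell^\rho\}\ge\frac14\min\Big\{1,\ \eta^{1-\rho/k}\Big(\frac\Lambda{8\rho}\Big)^\rho\Big\}.
$$

For the label-preserving risk, split the points whose gate bits all equal one into pairs that differ only in $x_0$. For each pair there is a point $z\in C$ within distance $\rho+1$ of both members. The predictor fails at $z$ for some $g_b$. The two members have opposite labels under $g_b$, so one of them has label $g_b(z)$. Hence the two values of $R^=_{\rho+1}(f)$ sum to at least $2^{-t}/2$, and the claim follows as before. ∎

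### B.2 Proof of Corollary 2

If $k\le\rho$, then $\eta^{1-\rho/k}\ge1$ and $\Lambda\ge8\rho$, so Theorem 2 gives part 1. Part 2 combines Theorem 2 with (3), where $\kappa=2$ and $12aM/\rho\ge1$.

Now let $\rho=\lceil\log_2n\rceil$ and $k=2\rho$. If $\Lambda=O(\log n)$, then (3) gives $R^*\le n^{O(1)}\sqrt\eta$, so an inverse-polynomial $\eta$ suffices.

Otherwise $\Lambda/\rho\to\infty$ along a subsequence. Fix $c>0$, and let $\eta=n^{-c}$ and $\Lambda'=\min\{\Lambda,\sqrt n\}$. For large $n$ in the subsequence,
$$
\Lambda'\ge8k,\qquad \Lambda'\eta^{-1/k}\le2^{c/2}\sqrt n\le n,\qquad \sqrt\eta\,\Big(\frac{\Lambda'}{8\rho}\Big)^\rho\ge1 .
$$
Theorem 2, applied with $\Lambda'$, gives $R^*\ge1/4$. ∎

## C Proof of Theorem 3

We hide a conjunction on random coordinates, as in the lower bound of Alon and Weinstein (2012) for correcting juntas at one point. Here the errors of the model must also lie close to every input.

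**Construction.** Let $r=\rho/2$. Using a uniformly random permutation of the coordinates, choose a set $I$ of size $r$ and $r$ blocks of length $\ell$, all disjoint. Call this choice the *layout*. Independently, choose a uniform point $\xi\in\{0,1\}^n$.

Let $g(y)=\mathbf 1[y_I=\xi_I]$. Let $h(y)=0$ if at least $r/2$ blocks of $y\oplus\xi$ have zero syndrome, and let $h(y)=g(y)$ otherwise. Then
$$
\mathrm{err}(h)\le2^{-r}\binom r{r/2}\ell^{-r/2}\le\ell^{-\rho/4}.
$$

**Step 1: with model $h$, the corrector usually outputs one at $\xi$.** Let $C$ be the set of points $y$ such that $y_I=\xi_I$ and all blocks of $y\oplus\xi$ have zero syndrome. This is a coset of a linear subspace $L$ determined by the layout. The layout and $C$ together determine $g$ and $h$, and given them, $\xi$ is uniform on $C$.

Any $x$ can be moved into $C$ by correcting the bits in $I$ and flipping at most one bit per block. This takes at most $2r=\rho$ flips. The flips depend only on the coset of $x$ modulo $L$, so a uniform $x$ is sent to a uniform point of $C$.

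Since $R_\rho\le1/10$, the corrector fails on at most a tenth of $C$. Moreover $g=1$ on $C$. On input $\xi$ it therefore outputs one with probability at least $\frac9{10}\cdot\frac23=\frac35$.

**Step 2: with the zero model, it usually does not.** Apply the assumed guarantee with the base classifier and the model both identically zero. On the uniform input $\xi$, the corrector outputs one with probability at most $\frac1{10}+\frac9{10}\cdot\frac13=\frac25$.

**Step 3: comparing the two runs.** Fix $\xi$ and the coins of the corrector. This fixes its queries to the zero model, independently of the layout. The run with $h$ is identical unless $h$ equals one at one of these queries.

Consider a query $\xi\oplus v$, where $v$ has $\theta n$ ones. If $h(\xi\oplus v)=1$, then $v$ vanishes on $I$ and is nonzero on at least $r/2$ blocks. Over the random layout, the first event has probability at most $(1-\theta)^r$. For the second, take a union bound over $r/2$ blocks and one position in each. This gives probability at most
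$$
\binom r{r/2}(\ell\theta)^{r/2}\le(4\ell\theta)^{r/2}.
$$
If $\theta\ge1/(8\ell)$, the first bound is at most $e^{-r/(8\ell)}$. Otherwise the second is at most $2^{-r/2}\le e^{-r/(8\ell)}$.

The two runs thus differ with probability at most $q\,e^{-\rho/(16\ell)}$. By Steps 1 and 2, this quantity is at least $1/5$. ∎

## D Proofs of Section 6

### D.1 Proof of Theorem 4

The tail bound says that $s_g$ is stochastically dominated by $\lambda(\ln B+E)$, where $E$ is a standard exponential variable. For $k=2\rho$ we have $\|E\|_k=(k!)^{1/k}\le k$. So we may take $\Lambda=\lambda(2\rho+\ln B)$ and $a=2$ in (3). This gives
$$
R_\rho(f)\le5\sqrt\eta\,(144\kappa\lambda)^\rho\Big(1+\frac{\ln B}{2\rho}\Big)^\rho\le5\sqrt{B\eta}\,(144\kappa\lambda)^\rho .
$$
When $\eta$ is the error bound in the theorem, the right side equals $\varepsilon/2$.

Now draw
$$
N=\Big\lceil18\ln\frac{4(n|\mathcal A|)^\rho}{\varepsilon\delta}\Big\rceil
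$$
independent random seeds for the vote, and fix them. Let $\bar f(z)$ be the plurality of the $N$ resulting answers at $z$.

If $f$ does not fail at $z$, Hoeffding's inequality shows that $\bar f(z)\ne g(z)$ with probability at most $e^{-N/18}$ over the seeds. A ball contains at most $(n|\mathcal A|)^\rho$ points. Consider the set of $x$ such that $f$ fails nowhere in $B_\rho(x)$ but $\bar f$ is wrong somewhere in it. By a union bound, this set has expected measure at most $\varepsilon\delta/4$. By Markov's inequality, its measure exceeds $\varepsilon/2$ with probability less than $\delta$. Outside this event, $R_\rho(\bar f)\le\varepsilon$.

An evaluation of $\bar f$ makes $N3^\rho$ queries. Each query point is produced by redrawing every coordinate at most once. ∎

### D.2 Proof of Proposition 1

The conditional probability of a bit given any subset of the other bits is an average of full conditionals. It therefore lies in $[\beta,1-\beta]$.

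**Decision trees.** The sensitivity at $x$ is at most the number of distinct variables on the path followed by $x$. A path with at least $t$ distinct variables is followed with probability at most $(1-\beta)^t\le e^{-\beta t}$. Summing over the $S$ leaves gives the claim.

**Decision lists.** We adapt the coding argument of Paturi et al. (1997) to $D$. Fix a rule $j$, and let $F$ be the set of points that satisfy none of the terms of the earlier rules. For $x\in F$, let $N(x)$ be the number of single-bit flips that take $x$ out of $F$. If $j$ is the first rule that $x$ satisfies, then $s_g(x)\le w+N(x)$.

Generate a point by assigning the coordinates in a uniformly random order. Call the current coordinate *forced* if it occurs in a term of an earlier rule whose other literals are all already satisfied. In that case, set it so as to falsify the first such term. Otherwise, draw it from $D$ conditioned on the values assigned so far.

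Fix $x\in F$ and an order, and let $\phi$ be the number of coordinates that are forced when the assignment follows $x$. The forced values agree with $x$, because $x\in F$. So the probability of generating $x$ is at least
$$
D(x)(1-\beta)^{-\phi}\ge D(x)e^{\beta\phi}.
$$
For each coordinate counted by $N(x)$, there is an earlier term in which that coordinate carries the only literal violated by $x$. The coordinate is forced if it comes last among the variables of this term, which has probability at least $1/w$. Thus $\mathbb E[\phi]\ge N(x)/w$.

Averaging over the order, applying Jensen's inequality and summing over $x$ gives
$$
\sum_{x\in F}D(x)\,e^{\beta N(x)/w}\le1.
$$
Markov's inequality and a union bound over $j$ now yield
$$
\Pr[s_g\ge t]\le S\,e^{-\beta(t-w)/w}\le eS\,e^{-\beta t/w}.
$$

**Circuits.** A $p$-random restriction leaves each variable free independently with probability $p$ and fixes the others uniformly at random. We use the following theorem of Rossman (2017). For a circuit of size $S$ and depth $d$, there is $p=1/O(\log S)^{d-1}$ such that, for every integer $m\ge0$, the restricted function has decision-tree depth at least $m$ with probability at most $e^{-m}$.

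Generate the restriction by drawing a uniform $x$ and fixing the non-free variables to their values in $x$. The decision-tree depth is at least the number of free coordinates that are sensitive at $x$. Given $x$, this number has distribution $\mathrm{Bin}(s_g(x),p)$, so it is at least $\lfloor p\,s_g(x)\rfloor$ with probability at least $1/2$. Therefore
$$
\Pr[s_g\ge t]\le2e^{-\lfloor pt\rfloor}\le2e\cdot e^{-pt}. \qquad∎
$$
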